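# An Inverse Law for Error and Leakage in Nonlinear Analog Secure Distributed Matrix Multiplication with Noisy Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog schemes for secure distributed matrix multiplication hide the data under Gaussian masks, and their error grows as the inverse of their leakage. We show that nonlinear coding cannot avoid this when the inner dimension $s$ is large. In our model, two matrices with independent Gaussian entries are encoded independently, by arbitrary randomized maps under a power constraint. A fixed number of servers return the products of their shares with additive Gaussian noise of relative size $u\ge s^{-1/1000}$. If the outer dimensions of the inputs and shares are fixed, every scheme is asymptotically matched, in error and in leakage per symbol, by time-sharing among linear schemes with Gaussian masks. For arbitrary outer dimensions, and decoders that read boundedly many response entries per output entry, the relative error $\varepsilon$ and the leakage per symbol $\ell$ satisfy $\varepsilon\ell\ge c(1-\varepsilon)^2u$, up to vanishing corrections to $\varepsilon$ and $\ell$. A scheme based on roots of unity attains this order when $u\ll\ell\le1$ and the colluders are a minority. For such decoders, bounded total leakage requires servers with $\Omega(\log s)$ bits of precision.

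## I. Introduction

In secure distributed matrix multiplication (SDMM), matrices $A$ and $B$ are secret shared among servers, each server multiplies its two shares, and a user recovers $AB$ from the results. Makkonen and Hollanti [1] moved the standard polynomial schemes from finite fields to the complex numbers, using Gaussian masks and roots of unity. Larger masks leak less, but they also magnify the numerical errors of the servers. The experiments in [1] accordingly show an error inversely proportional to the leakage.

This leaves open whether the trade-off belongs to the problem or only to these schemes. The question is real, because sufficiently accurate servers can escape it. One can quantize the data, share it modulo a prime, and round the responses to integers, which leaks nothing. Lattice codes, non-Gaussian masks and data-dependent masks offer many further possibilities. We prove that none of them avoids the trade-off when the inner dimension is large compared with the precision of the servers.

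### A. Related Work

The capacity of SDMM over finite fields was studied in [3], [4], and a scheme based on the discrete Fourier transform was given in [5]. Analog secret sharing and coded computation were developed in [6], [7], and analog SDMM in [1], [2]. These analog works analyze particular linear schemes. Cadambe, Devulapalli, Jeong and Calmon [8] proved a tight privacy–accuracy trade-off for multiplication without an honest majority. Their converse concerns additive masks and affine decoders, and its obstacle is the small number of servers. We know of no published converse of the kind proved here, for arbitrary encoders and noisy multiplication.

Our proof borrows several ideas from probability. Decomposing a measure into simple components at a small information cost appears in the work of Eldan [9], El Alaoui and Montanari [10], and Austin [11]. We obtain our decomposition from the information bottleneck [12] and its known relation to strong data processing [13], [14]. Normal approximations for inner products are known when one vector is Gaussian [15] and when both are log-concave [16]. Shares need have neither property, so we prove the approximation that we use.

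### B. Motivation and Contribution

Let $N$ be the number of servers and $X$ the number that may collude. We work in the model of Section II-A, with independently encoded Gaussian inputs, fixed $N$, and noise level $u\ge s^{-1/1000}$.

- **Gaussian masking is asymptotically optimal** (Theorem 1). For fixed outer dimensions of inputs and shares, any scheme can be replaced by time-sharing among linear schemes with Gaussian masks and linear decoders. The error and the leakage per symbol grow by $o(1)$, simultaneously for all colluding sets and all straggler patterns.
- **The inverse law holds for nonlinear schemes** (Theorem 2). Suppose that each output entry is decoded from at most $k$ entries of each response, with $k$ fixed. The outer dimensions are now arbitrary. Then, up to vanishing corrections to $\varepsilon$ and $\ell$,
$$\varepsilon\,\ell\ \ge\ (1-\varepsilon)^2\,\frac{u}{(Nk)^{3/2}} .$$
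For $N\ge 2X+1$ and $s^{-1/1000}\ll u\ll\ell\le1$, the optimal error is therefore of order $u/\ell$. For $X=k=1$ and $\ell\to0$, we determine the constant within a factor $N/(N-2)$ (Corollary 1).
- **Strong security needs growing precision** (Corollary 2). For the same decoders, a scheme with bounded total leakage is asymptotically no better than outputting zero.

These results are asymptotic. The exponent $1/1000$ has not been optimized, and the bounds say nothing about double precision at practical matrix sizes.

## II. Preliminaries

### A. General SDMM Model

The inputs $A\in\mathbb C^{t\times s}$ and $B\in\mathbb C^{s\times r}$ have independent circular Gaussian entries of variance one. They belong to two separate sources and are unknown to the user. Some such convention is needed in any converse, since a user who knows both inputs can ignore the servers.

- **Encoding.** The first source applies an arbitrary randomized map to $A$ and obtains shares $\widetilde A_1,\dots,\widetilde A_N\in\mathbb C^{t'\times d}$. The second independently obtains $\widetilde B_1,\dots,\widetilde B_N\in\mathbb C^{d\times r'}$. The dimension $d$ is arbitrary. Every row of $\widetilde A_i$ and every column of $\widetilde B_i$ has expected squared norm at most $s$, as the rows of $A$ do. Each source may also send the user a private finite-valued *side message* of entropy at most $s^{0.99}$.
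- **Computation.** Server $i$ returns
$$Z_i=\widetilde A_i\widetilde B_i/\sqrt s+uG_i,$$
where the $G_i$ have independent circular Gaussian entries of variance one.
- **Decoding.** If the servers in $\mathcal I\subset[N]$ respond, the user computes an arbitrary function $\widehat C$ of $Z_{\mathcal I}$ and the side messages.

The power constraint expresses the principle, also used in [1], that the error of a product scales with the sizes of its factors. The noise models a multiplier with about $\log_2(1/u)$ bits of precision. It is not a bit-exact model of floating point arithmetic.

**Definition 1.** The *error* $\varepsilon(\mathcal I)$ and the *leakage rate* $\ell$ against $X\ge1$ colluding servers are given by
$$\varepsilon(\mathcal I)^2=\frac{\mathbb E\|\widehat C-AB/\sqrt s\|_F^2}{tr},\qquad
\ell=\max_{|\mathcal X|\le X}\max\Big\{\frac{I(A;\widetilde A_{\mathcal X})}{ts},\frac{I(B;\widetilde B_{\mathcal X})}{sr}\Big\}.$$
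We write $\varepsilon=\varepsilon([N])$. A decoder is *$k$-local* if each entry of $\widehat C$ depends only on the side messages and on at most $k$ entries of each $Z_i$, at positions fixed in advance.

Logarithms are natural. Outputting zero gives $\varepsilon=1$, and sending the inputs unprotected to one server gives $\varepsilon\le u$. Every decoder is $t'r'$-local. The MatDot and GASP decoders of [1] are $1$-local.

**Definition 2.** In a *linear Gaussian scheme*, each source draws a finite-valued public *mode*, independently of the inputs and of the other source. Given its mode, its shares are a real-linear function of its input plus a centered, jointly Gaussian mask independent of the input. Given both modes, the decoder is real-linear. Power, leakage and squared error are averaged over the modes.

### B. Entropy and Gaussian Inequalities

We write $g$ for a standard real Gaussian vector independent of everything else, and $\gamma$ for its law. The Euclidean, operator and nuclear norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_*$. We freely use data processing, Pinsker's inequality and the Gaussian maximum entropy bound [17], as well as the variational formula
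$$\log\mathbb E_\mu e^f=\sup_\nu\{\mathbb E_\nu f-D(\nu\|\mu)\}.$$

**Proposition 1.**

1. (Poincaré and logarithmic Sobolev inequalities [18].) $\operatorname{Var}f(g)\le\mathbb E|\nabla f(g)|^2$, and $D(P\|\gamma)\le\frac12\mathbb E_P|\nabla\log(dP/d\gamma)|^2$.
2. (Maurey–Pisier [19].) $\mathbb E e^{f(g)-\mathbb Ef(g)}\le\mathbb E\exp(\frac{\pi^2}{8}|\nabla f(g)|^2)$.
3. (Beckner [20].) Let $0<\eta\le1$. In one dimension, multiplying the $j$th Hermite polynomial by $(i\sqrt\eta)^j$ defines a contraction from $L^{1+\eta}(\gamma)$ to $L^{1+1/\eta}(\gamma)$.
4. (Rotfel'd and Horn, see [21].) Let $\Psi(M)$ be the sum of the square roots of the singular values of $M$. Then $\Psi(M+M')\le\Psi(M)+\Psi(M')$ and $\Psi(MM')\le(\|M\|_*\|M'\|_*)^{1/2}$.

For a complex vector $z$, put $e_z(o)=\exp(z^To-z^Tz/2)$. By part 3, for every real square matrix $\Omega$ with $\|\Omega\|^2\le\eta$ there is a contraction
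$$\mathcal T:L^{1+\eta}(\gamma)\to L^{1+1/\eta}(\gamma),\qquad \mathcal Te_z=e_{i\Omega z}.\tag{1}$$
Indeed, in one dimension smaller multipliers are obtained by composing with the Ornstein–Uhlenbeck semigroup. The bound tensorizes by Minkowski's inequality, which covers diagonal $\Omega$. The general case follows from the singular value decomposition and rotation invariance.

### C. Gaussian Masks at Roots of Unity

The following is the scheme of [5], [2] in our normalization.

**Example 1.** Let $p\mid s$ and $p+2X\le N$, and split the inputs so that $AB=\sum_{j=1}^pA_jB_j$. Let $R_j,S_j$ have independent circular Gaussian entries of variance one. For $0<\rho<1$, put $\sigma^2=p(1-\rho^2)/X$. With $z_1,\dots,z_N$ the $N$th roots of unity, set
$$\widetilde A_i=\rho\sum_{j=1}^pA_jz_i^{j}+\sigma\sum_{j=1}^XR_jz_i^{p+j},\qquad
\widetilde B_i=\rho\sum_{j=1}^pB_jz_i^{-j}+\sigma\sum_{j=1}^XS_jz_i^{-p-X-j}.$$
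The power constraint holds with equality. Averaging over the roots gives $\frac1N\sum_i\widetilde A_i\widetilde B_i=\rho^2AB$. Hence a $1$-local decoder achieves
$$\varepsilon=\frac{u}{\sqrt N\rho^2}.$$
For $X=1$ we have $\ell=-\frac1p\log(1-\rho^2)$. In general, any $X$ servers see the masks through an invertible scaled Vandermonde matrix. The bound $\log\det(I+M)\le\operatorname{Tr}M$ then gives $\ell\le C_N\rho^2/(1-\rho^2)$, as in [1]. Thus every leakage rate $\ell\le1$ is achievable with $\varepsilon=O(u/\ell)$.

## III. Products of Independent Shares

In this section we show that noisy bilinear forms of two independent vectors are nearly Gaussian, up to an independent shift, once a little information about each vector is revealed. The precise statement is Proposition 2.

Fix an integer $n$. The letter $C$ denotes constants depending only on $n$. Let $q$ be sufficiently large in terms of $n$, and let
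$$\theta\ge q^{23},\qquad\beta=q+1,\qquad\kappa=q^2/\theta .$$
For a real random vector $x$ with law $\mu$, let $\hat x=x+\sqrt\kappa\,g$ and let $\hat\mu$ be the law of $\hat x$.

### A. Decomposition into Regular Distributions

Call a finitely supported distribution $\mu$ *regular* if
$$D(\hat\nu\|\hat\mu)\le D(\nu\|\mu)/\beta\qquad\text{for all }\nu\ll\mu.\tag{2}$$

Let $x$ have finite support and satisfy $|x|^2\le\theta$. Among finite-valued random variables $W$ generated from $x$, choose one that minimizes $I(x;W)-\beta I(\hat x;W)$. Up to a constant, this objective is the average of a continuous function of the conditional laws $\mu_w$ of $x$. The minimum therefore exists by Carathéodory's theorem and compactness. A constant $W$ has objective zero, so
$$I(x;W)\le\beta I(\hat x;W)\le\beta I(\hat x;x)\le\frac{\beta\theta}{2\kappa}\le\frac{\theta^2}{q}.\tag{3}$$

Every $\mu_w$ is regular. To see this, take $\nu\ll\mu_w$ and split the label $w$ in two according to $\mu_w=a\nu+(1-a)\nu'$, where $a>0$ is small. Since $D(\nu'\|\mu_w)=O(a^2)$, the objective changes by
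$$\mathbb P(W=w)\Big[a\big(D(\nu\|\mu_w)-\beta D(\hat\nu\|\hat\mu_w)\big)+O(a^2)\Big].$$
This change is nonnegative by minimality, which proves (2).

Call a random vector *admissible* if it arises by centering a regular distribution supported in the ball of radius $\sqrt\theta$. Let $x$ now be admissible, with law $\mu$ and covariance $\Sigma$. Then $\mathbb E|x|^2\le\theta$, and the support has diameter at most $2\sqrt\theta$. We record three consequences of (2).

First, let $o$ be obtained from $\hat x$ through a further channel, and let $0<\beta'\le\beta$. Then
$$\log\mathbb E\exp\big(\beta'\,\mathbb E[f(o)\mid x]\big)\le\beta'\log\mathbb Ee^{f(o)}.\tag{4}$$
Indeed, if $P_\nu$ is the law of $o$ when $x\sim\nu$, the left side equals $\sup_\nu\{\beta'\mathbb E_{P_\nu}f-D(\nu\|\mu)\}$, and $D(\nu\|\mu)\ge\beta'D(P_\nu\|P_\mu)$.

Second, let $\Phi(z)=\log\mathbb Ee^{z^Tx}$ for real $z$. Applying (4) to a linear function of $\hat x$ gives $\Phi(z)\le\beta\Phi(z/\beta)+\kappa|z|^2/(2\beta)$. We iterate this and use $\mathbb Ex=0$ to obtain
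$$\Phi(z)\le\frac{q|z|^2}{2\theta},\qquad\text{and hence}\qquad\|\Sigma\|\le\frac q\theta,\quad\operatorname{Tr}\Sigma^2\le q.\tag{5}$$

Third, expanding (2) to second order around $\nu=\mu$ gives $\operatorname{Var}\mathbb E[h(x)\mid\hat x]\le\operatorname{Var}h(x)/\beta$. The adjoint conditional expectation has the same norm on centered functions, so $\operatorname{Var}\mathbb E[f(\hat x)\mid x]\le\operatorname{Var}f(\hat x)/\beta$. The law of total variance and Proposition 1(1) yield
$$\operatorname{Var}f(\hat x)\le2\kappa\,\mathbb E|\nabla f(\hat x)|^2.\tag{6}$$
In particular, $\operatorname{Cov}(\hat x)\preceq2\kappa I$.

### B. Comparison with the Gaussian Density

Let $x$ be admissible, let $1\le\tau\le q^6$, and let $\Delta$ be either $I$ or $I-\tau\Sigma$. Put
$$o=\sqrt\tau\,\hat x+\xi,\qquad\xi\sim\mathcal N(0,\Delta_1),\qquad\Delta_1=\Delta-\tau\kappa I\succeq I/2,$$
with $\xi$ independent of $(x,\hat x)$. Given $x$, the law of $o$ is $\mathcal N(\sqrt\tau x,\Delta)$. Let $P$ be the law of $o$, and put $\varphi=dP/d\gamma$ and $f=\log\varphi$. With $m(o)=\mathbb E[x\mid o]$, differentiation gives
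$$\nabla f(o)=\Delta^{-1}\big(\sqrt\tau\,m(o)-(I-\Delta)o\big),\qquad|\nabla f|^2\le8\tau|m|^2+8\tau^2|\Sigma o|^2.\tag{7}$$

*The gradient.* Let $\mu_o$ be the law of $x$ given $o$. The variational formula and (5) give $|m(o)|^2\le(2q/\theta)D(\mu_o\|\mu)$. Let $p_x$ be the density of $o$ given $x$, and let $x'$ be an independent copy of $x$. Two applications of Jensen's inequality give
$$\mathbb Ee^{D(\mu_o\|\mu)}\le\mathbb E_x\int\frac{p_x^2}{\mathbb E_{x'}p_{x'}}\le\mathbb E_{x,x'}\int\frac{p_x^2}{p_{x'}}=\mathbb Ee^{\tau(x-x')^T\Delta^{-1}(x-x')}\le e^{8\tau\theta}.$$
Since $160\tau q/\theta\le1$, Jensen's inequality now gives $\log\mathbb Ee^{80\tau|m|^2}\le C\tau^2q$.

By (5), we also have $\mathbb Ee^{z^To}\le e^{|z|^2}$. Hence, for $b=80\tau^2$,
$$\mathbb Ee^{b|\Sigma o|^2}=\mathbb Ee^{\sqrt{2b}\,g^T\Sigma o}\le\det(I-4b\Sigma^2)^{-1/2}\le e^{4bq}.$$
Combining the two bounds through (7) and Cauchy–Schwarz, and then using Proposition 1(1), we get
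$$\log\mathbb Ee^{5|\nabla f(o)|^2}\le C\tau^2q,\qquad D(P\|\gamma)\le C\tau^2q.\tag{8}$$

*Small moments of the density.* Let $\Lambda(a)=\log\mathbb Ee^{af(o)}$ for $0<a\le1$. This is finite because $f$ is bounded above by a function of linear growth. Split $f$ into $\mathbb E[f\mid x]$ and $f-\mathbb E[f\mid x]$, and apply Cauchy–Schwarz. Bound the first part by (4) with $\beta'=4$, and the second by Proposition 1(2), conditionally on $x$. The result is
$$\Lambda(a)\le2\Lambda(a/2)+\tfrac12\log\mathbb Ee^{5a^2|\nabla f|^2}\le2\Lambda(a/2)+Ca^2\tau^2q.$$
Since $2^j\Lambda(a/2^j)\to a\,\mathbb Ef(o)$, iteration gives
$$\log\mathbb E\,\varphi(o)^a\le aD(P\|\gamma)+Ca^2\tau^2q.\tag{9}$$

*Matched covariance.* Suppose now that $\Delta=I-\tau\Sigma$, so that $\operatorname{Cov}(o)=I$. Then $\nabla f=\sqrt\tau\Delta^{-1}v$, where $v(o)=m(o)-\sqrt\tau\Sigma o$. Each coordinate $h$ of $v$ satisfies $\mathbb Eh(o)=0$ and $\mathbb E[h(o)\,o]=0$.

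Put $H(z)=\mathbb Eh(\sqrt\tau z+\xi)$. Gaussian integration by parts gives
$$\mathbb E\nabla H(\hat x)=\sqrt\tau\Delta_1^{-1}\mathbb E[h(o)\xi]=-\tau\Delta_1^{-1}\mathbb E[h(o)\hat x],$$
so $|\mathbb E\nabla H(\hat x)|^2\le8\tau^2\kappa\,\mathbb Eh^2$. Integrating by parts twice and using Bessel's inequality for the Hermite polynomials of degree two gives $\mathbb E\|\nabla^2H(\hat x)\|_F^2\le8\tau^2\mathbb Eh^2$. We apply (6) to $H$ and then to its partial derivatives:
$$\mathbb EH(\hat x)^2\le2\kappa\big(|\mathbb E\nabla H|^2+2\kappa\,\mathbb E\|\nabla^2H\|_F^2\big)\le48\tau^2\kappa^2\,\mathbb Eh^2.$$
Summing over the coordinates, we get $\mathbb E|\mathbb E[v\mid x]|^2\le48\tau^2\kappa^2\mathbb E|v|^2$.

Since $v$ is orthogonal to linear functions of $o$, we have $\mathbb E|v|^2=\mathbb E[m^Tv]=\mathbb E\big[x^T\mathbb E[v\mid x]\big]$. Cauchy–Schwarz therefore gives $\mathbb E|v|^2\le48\theta\tau^2\kappa^2$. By Proposition 1(1),
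$$D(P\|\gamma)\le2\tau\,\mathbb E|v|^2\le96\,q^{22}/\theta\le96/q.\tag{10}$$

### C. Characteristic Functions

Let $x$ and $y$ be admissible vectors of the same length, and let $\Sigma=\operatorname{Cov}(x)$. Let $E$ be an event determined by $x$ with $\mathbb P(E)\ge\exp(-q^{1/10})$. We compare the conditional characteristic function of $x$ with a Gaussian one through the ratio
$$\chi(z)=\mathbb E\big[e^{iz^Tx}\mid E\big]\,e^{z^T\Sigma z/2}.$$
Put $\eta=q^{-7}$. All $L^p$ norms below are taken with respect to $\gamma$.

Apply Section III-B to $x$ with $\tau=q^6$ and $\Delta=I-\tau\Sigma$. Let $\varphi_E$ be the density of $o$ given $E$, with respect to $\gamma$. By (2), (10) and Pinsker's inequality,
$$\|\varphi_E-1\|_1\le\|\varphi_E-\varphi\|_1+\|\varphi-1\|_1\le Cq^{-9/20}.$$
Moreover, $\mathbb P(E)\ge e^{-q}$ and $\varphi_E\le e^q\varphi$. Using (9) with $a=2\eta q=2q^{-6}$, we get
$$\int\varphi_E^{1+2\eta}d\gamma\le e^{2\eta q}\,\mathbb E[\varphi(o)^{2\eta}\mid E]\le e^{2\eta q}\big(e^q\,\mathbb E\varphi(o)^{2\eta q}\big)^{1/q}\le C.$$
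Cauchy–Schwarz gives $\int|\varphi_E-1|^{1+\eta}d\gamma\le Cq^{-9/40}$, and so $\|\varphi_E-1\|_{1+\eta}\le Cq^{-1/5}$.

Next apply Section III-B to $y$, with $\tau'=q^3$ in place of $\tau$ and with $\Delta=I$. The resulting density is $\psi=\mathbb E_y\,e_{\sqrt{\tau'}y}$. Since $\eta\tau'^2q=1$, (8) and (9) give $\|\psi\|_{1+\eta}\le C$.

Let $L$ be a real matrix with $\|L\|\le q$. Then $\Omega=L/\sqrt{\tau\tau'}$ satisfies $\|\Omega\|^2\le\eta$, so (1) applies. For a complex function $F$ with $|F|\le1$, put $\psi_F=\mathbb E_y[F(y)e_{\sqrt{\tau'}y}]$. Then $|\psi_F|\le\psi$ and $\mathcal T\psi_F=\mathbb E_y[F(y)e_{iLy/\sqrt\tau}]$.

Gaussian integration gives $\int\varphi_E\,e_{iz/\sqrt\tau}\,d\gamma=\chi(z)$ and $\int e_{iz/\sqrt\tau}\,d\gamma=1$. Hence, by Hölder's inequality,
$$\big|\mathbb E_y[F(y)(\chi(Ly)-1)]\big|=\Big|\int(\varphi_E-1)\,\mathcal T\psi_F\,d\gamma\Big|\le\|\varphi_E-1\|_{1+\eta}\|\psi\|_{1+\eta}.$$
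Optimizing over $F$ yields
$$\mathbb E_y|\chi(Ly)-1|\le Cq^{-1/5}\qquad\text{whenever }\|L\|\le q.\tag{11}$$
This bounds a relative error, so it remains useful where the Gaussian characteristic function is very small. Those are the frequencies that a modular decoder would exploit.

### D. Noisy Bilinear Forms

Let $x$ and $y$ be independent, with regular laws supported in the ball of radius $\sqrt\theta$. Write $x=\bar x+\tilde x$ and $y=\bar y+\tilde y$, where $\bar x,\bar y$ are the means, and let $\Sigma,\Sigma'$ be the covariances. For real matrices $L_1,\dots,L_n$ of norm at most one, put
$$K_j=x^TL_jy,\qquad\widetilde K_j=\tilde x^TL_j\tilde y,\qquad\Gamma_{jj'}=\mathbb E\widetilde K_j\widetilde K_{j'}=\operatorname{Tr}(L_j^T\Sigma L_{j'}\Sigma').\tag{12}$$
Then $K=S+S'+\widetilde K$, where $S_j=\tilde x^TL_j\bar y$ depends only on $x$, and $S'_j=\bar x^TL_jy$ only on $y$. By (5), $\mathbb E|S|^2\le nq$ and $\Gamma_{jj}\le q$.

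*Fixing $S$.* Cover the ball of radius $q$ in $\mathbb R^n$ by at most $(3q^2)^n$ disjoint cubes of side $1/q$. Except with probability $C/q$, the vector $S$ lies in one of these cubes whose probability is at least $\exp(-q^{1/10})$. Condition on the event $E$ that $S$ lies in a given such cube. Replacing $S$ by the center $S_E$ of the cube changes the law of $K+g$ by at most $C/q$ in total variation.

*Fixing the covariance.* Put $L_\lambda=\sum_j\lambda_jL_j$ and $(\Gamma_y)_{jj'}=\tilde y^TL_j^T\Sigma L_{j'}\tilde y$. Let $\chi$ be the ratio defined above for $\tilde x$ and $E$. Given $E$ and $y$, the characteristic function of $\widetilde K+g$ is
$$\lambda\mapsto\chi(L_\lambda\tilde y)\exp\big(-\lambda^T(\Gamma_y+I)\lambda/2\big).$$
We have $\mathbb E\Gamma_y=\Gamma$. Adding $\sqrt\kappa\,g$ to $\tilde y$ cannot decrease the variance of a quadratic form, so (6) gives $\operatorname{Var}(\tilde y^TM\tilde y)\le16\kappa^2\|M\|_F^2$. Each entry of $\Gamma_y$ therefore has variance at most $16\kappa^2q$.

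Call $y$ *good* if $\|\Gamma_y-\Gamma\|_F\le1/q$. This fails with probability at most $C/q$. For good $y$ we have $\Gamma_y+I\succeq(\Gamma+I)/2$, and $\mathcal N(0,\Gamma_y+I)$ is within $C/q$ of $\mathcal N(0,\Gamma+I)$ in total variation.

*Fourier inversion.* Let $V_y$ be the supremum distance between the density of $\widetilde K+g$ given $(E,y)$ and that of $\mathcal N(0,\Gamma_y+I)$. For good $y$,
$$V_y\le\int_{\|\lambda\|_1\le q}|\chi(L_\lambda\tilde y)-1|\,e^{-\lambda^T(\Gamma+I)\lambda/4}d\lambda+2\int_{\|\lambda\|_1>q}e^{-|\lambda|^2/2}d\lambda.$$
We apply (11) to the first integral. The second is negligible because $\det(\Gamma+I)\le(1+q)^n$. Thus
$$\mathbb E[V_y\mathbf 1_{y\text{ good}}]\le Cq^{-1/5}\det(\Gamma+I)^{-1/2}.$$
The ellipsoid $z^T(\Gamma+I)^{-1}z\le\log^2q$ has volume at most $C(\log q)^n\det(\Gamma+I)^{1/2}$. For good $y$, it carries all but $C/q$ of $\mathcal N(0,\Gamma_y+I)$.

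Total variation distance is the integral of the positive part of the Gaussian density minus the other density. Its average over $y$ is therefore at most $C/q+Cq^{-1/5}(\log q)^n\le Cq^{-1/6}$. Averaging also over $E$, we find that $K+g$ is within $Cq^{-1/6}$ of $S_E+S'$ plus an independent $\mathcal N(0,\Gamma+I)$ vector.

*General vectors.* If $|x|^2\le\theta$ but the support is infinite, round $x$ toward zero on a grid so fine that it moves by at most $\theta^{-2}$. Then apply Section III-A to the rounded vector, and treat $y$ in the same way. Given any pair of labels, rounding changes $K$ and $\Gamma$ by $O(\theta^{-1/2})$, which costs at most $C/q$ in total variation. For bounded $q$, the statement below is trivial with a constant label and a larger $C$. We have proved the following.

**Proposition 2.** *Fix $n$, and let $q\ge1$ and $\theta\ge q^{23}$. Every real random vector $x$ with $|x|^2\le\theta$ can be given a finite-valued label $W$ with $I(x;W)\le\theta^2/q$ such that the following holds.*

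*Let $(x,W)$ and $(y,W')$ be independent vectors labelled in this way, and let $\|L_1\|,\dots,\|L_n\|\le1$. Given any values of the labels, the law of $(x^TL_jy)_{j\le n}+g$ is within $C_nq^{-1/6}$ in total variation of the law of*
$$\zeta+(\Gamma+I)^{1/2}g,$$
*for some random vector $\zeta$ independent of $g$. Here $\Gamma$ is computed by (12) from the conditional covariances.*

## IV. Scheme Construction and Analysis

### A. A Linear Gaussian Scheme from an Arbitrary Scheme

Take any scheme with $u\ge s^{-1/1000}$. In Sections IV-A to IV-C, constants depend only on $N,t,r,t',r'$. Put
$$\alpha=s^{1/1000},\qquad\theta=\alpha^3\sqrt s,\qquad q=\alpha^{18}.$$
Then $\theta\ge q^{23}$, $\theta^2/q\le s^{0.99}$ and $q^{-1/6}=\alpha^{-3}$.

Add a virtual server $0$ that receives $\widetilde A_0=A$ and $\widetilde B_0=B$ and has noise level $1/\alpha$. Let $x$ list the real and imaginary parts of the entries of $\widetilde A_0,\dots,\widetilde A_N$, multiplied by $(\alpha\sqrt{2/s})^{1/2}$. Define $y$ likewise, and pad the two vectors to equal length. Then $\mathbb E|x|^2$ and $\mathbb E|y|^2$ are at most $C\alpha\sqrt s$. After rescaling to unit noise variance, the real components of $Z_0,\dots,Z_N$ have the form $x^TL_jy+g_j$ with $\|L_j\|\le1$.

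Let $W$ consist of three parts:

- the side message of the first source;
- the indicator of the event $|x|^2\le\theta$;
- on that event, the label from Proposition 2 for the law of $x$ given the first two parts.

Define $W'$ in the same way. Then
$$I(x;W)\le3s^{0.99},\qquad\mathbb P(|x|^2>\theta)\le C\alpha^{-2},\tag{13}$$
and the same bounds hold for $y$.

Identify $A$ and $B$ with the standard real Gaussian vectors $a$ and $b$ formed from $\sqrt2$ times their real and imaginary parts. Put $\Sigma_w=\operatorname{Cov}(a\mid W=w)$. This matrix is nonsingular, since $a$ has a conditional density.

For each $w$, let $(a^\circ,\widetilde A_1^\circ,\dots,\widetilde A_N^\circ)$ be a centered Gaussian vector with the same real covariance as $(a,\widetilde A_1,\dots,\widetilde A_N)$ given $W=w$. Then $a'=\Sigma_w^{-1/2}a^\circ$ is standard Gaussian.

The new first encoder draws a public mode $w$ from the law of $W$, independently of its input. It treats its input as $a'$ and samples the shares from the law of $(\widetilde A_i^\circ)_i$ given $a'$. The second encoder is defined in the same way, using $\Sigma'_{w'}$, $b^\circ$ and $b'$. The decoder is the best linear estimator given the modes. This is a linear Gaussian scheme. It satisfies the power constraint because average conditional variances are at most second moments.

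### B. Analysis of Security

Fix $\mathcal X\subset[N]$ with $I(A;\widetilde A_{\mathcal X})<\infty$. Let $\Sigma_{w,\mathcal X}$ be the error covariance of the best affine estimate of $a$ from $\widetilde A_{\mathcal X}$, given $W=w$. The new scheme leaks
$$\tfrac12\mathbb E\log\det\Sigma_W-\tfrac12\mathbb E\log\det\Sigma_{W,\mathcal X}$$
to the servers in $\mathcal X$. The first term is nonpositive, by concavity and $\mathbb E\Sigma_W\preceq I$. For the second, the maximum entropy bound gives
$$-\tfrac12\mathbb E\log\det\Sigma_{W,\mathcal X}\le I(a;\widetilde A_{\mathcal X},W)\le I(A;\widetilde A_{\mathcal X})+I(x;W).\tag{14}$$
The last step uses that $x$ determines both $a$ and $\widetilde A_{\mathcal X}$. By (13), the leakage to $\mathcal X$ grows by at most $3s^{0.99}$. The same holds for $B$.

### C. Analysis of Numerical Accuracy

Fix $\mathcal I\subset[N]$, and let $c$ be the real or imaginary part of an entry of $AB/\sqrt s$. Then $c=a^TQb/(2\sqrt s)$ for a matrix $Q$ with $\|Q\|=1$. Let $\hat c$ be the original estimate of $c$, and let $e$ be its root mean square error. If $c_0$ is the corresponding component of $Z_0$, then $\mathbb E(c_0-\hat c)^2\le(e+1/\alpha)^2$.

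For modes $w,w'$, let $c_0^\circ$ and $Z^\circ_{\mathcal I}$ be the responses computed from the Gaussian vectors of Section IV-A, with the virtual server receiving $a^\circ$ and $b^\circ$. After the same rescaling as before, the vector of all these responses has covariance $\Gamma+I$, by (12). Let $\sigma=\sigma(w,w')$ be the root mean square error of the best linear estimate of $c_0^\circ$ from $Z_{\mathcal I}^\circ$.

Suppose that neither label signals a squared norm above $\theta$. By Proposition 2, the conditional law of $(c_0,Z_{\mathcal I})$ is within $C\alpha^{-3}$ of a law under which $c_0$, given $\zeta$ and $Z_{\mathcal I}$, is Gaussian with variance $\sigma^2$. The labels determine the side messages, so $\hat c$ is now a function of $Z_{\mathcal I}$.

Among intervals of a given length, a Gaussian gives the most mass to the one centered at its mean. Therefore, with $g$ scalar,
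$$\mathbb E\big[\min\{(c_0-\hat c)^2,\alpha\}\mid w,w'\big]\ge\mathbb E\min\{\sigma^2g^2,\alpha\}-C\alpha^{-2}\ge\min\{\sigma,1\}^2-C'\alpha^{-2}.$$
Averaging, and using (13) for the remaining labels, gives
$$\big(\mathbb E\min\{\sigma,1\}^2\big)^{1/2}\le e+C/\alpha.\tag{15}$$

The new scheme must estimate $c'=a'^TQb'/(2\sqrt s)$ rather than $c_0^\circ$. In modes $w,w'$, the mean square difference between these two is
$$\delta_{w,w'}^2=\frac{\|\Sigma_w^{1/2}Q(\Sigma'_{w'})^{1/2}-Q\|_F^2}{4s}+\frac1{2\alpha^2}.$$
Apply $(\sqrt z-1)^2\le z-1-\log z$ to the eigenvalues of $\Sigma_W$, and use (14) with $\mathcal X=\emptyset$. This gives
$$\mathbb E\|\Sigma_W^{1/2}-I\|_F^2\le-\mathbb E\log\det\Sigma_W\le6s^{0.99},$$
and likewise for $\Sigma'_{W'}$. Now write
$$\Sigma_w^{1/2}Q(\Sigma'_{w'})^{1/2}-Q=(\Sigma_w^{1/2}-I)Q(\Sigma'_{w'})^{1/2}+Q\big((\Sigma'_{w'})^{1/2}-I\big).$$
The modes are independent and $\mathbb E\Sigma'_{W'}\preceq I$, so $\mathbb E\delta_{W,W'}^2\le6s^{-0.01}+\alpha^{-2}\le C\alpha^{-2}$.

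The zero estimate of $c'$ has error below one. Hence the best linear estimate has error at most $\min\{\sigma,1\}+\delta_{w,w'}$. By (15), its root mean square error over the modes is at most $e+C/\alpha$. Combining all components with Section IV-B proves the first main result.

**Theorem 1.** *Consider any scheme in the model of Section II-A with $u\ge s^{-1/1000}$. There is a linear Gaussian scheme with the same servers, share dimensions and power constraint such that*

1. *for every $\mathcal X\subset[N]$, its leakage to $\mathcal X$ about each input exceeds that of the original scheme by at most $3s^{0.99}$ nats;*
2. *for every $\mathcal I\subset[N]$, its error is at most $\varepsilon(\mathcal I)+Cs^{-1/1000}$.*

*The constant $C$ depends only on $N,t,r,t',r'$.*

### D. The Trade-off between Accuracy and Security

*Linear Gaussian schemes for one inner product.* Consider first a linear Gaussian scheme with $n$ servers and $t=r=t'=r'=1$, and fix the modes. In real coordinates, server $j$ receives $F_ja$ plus a mask and $F_j'b$ plus a mask. Let $P_j,P_j'$ be the expected squared norms of these shares, and let $I_j,I'_j$ be their leakages, which we may assume finite.

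If $U_j$ is the covariance of the first share, then $F_j=U_j^{1/2}V_j$, where the singular values of $V_j$ are the canonical correlations between the share and $a$. Thus $I_j=-\frac12\log\det(I-V_j^TV_j)\ge\frac12\|V_j\|_F^2$, and
$$\|F_j\|_*\le\|U_j^{1/2}\|_F\|V_j\|_F\le\sqrt{2P_jI_j}.\tag{16}$$

The real or imaginary part of the desired product is $a^TQb/(2\sqrt s)$, where $Q$ is now an orthogonal $2s\times2s$ matrix. Its estimate has the form $\sum_j\operatorname{Re}(\lambda_jZ_j)$ with $\lambda_j\in\mathbb C$. The part of this estimate that is bilinear in the inputs is $a^TMb/(2\sqrt s)$, where
$$M=2\sum_j|\lambda_j|\,F_j^TO_jF_j'$$
and the $O_j$ are orthogonal. Let $\epsilon^2$ be twice the mean square error. The input, mask and noise terms are uncorrelated, so
$$\epsilon^2\ge\frac{\|Q-M\|_F^2}{2s}+u^2\sum_j|\lambda_j|^2.\tag{17}$$

The singular values $\sigma_i$ of $M$ satisfy $\sum_i(1-\sigma_i)^2\le\|Q-M\|_F^2$ and $\sqrt{\sigma_i}\ge1-|1-\sigma_i|$. Hence $\Psi(M)\ge2s(1-\epsilon)$. Bounding $\Psi(M)$ from above by Proposition 1(4) and (16), we obtain
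$$s(1-\epsilon)\le\sum_j|\lambda_j|^{1/2}(P_jI_jP_j'I_j')^{1/4}.$$

We now average over the modes. Put $\ell_j=\mathbb EI_j/s$, $\ell'_j=\mathbb EI'_j/s$ and $\bar\epsilon^2=\mathbb E\epsilon^2$. By Hölder's inequality and the independence of the modes, the mean of the $j$th term is at most
$$(\mathbb E|\lambda_j|^2)^{1/4}\big(\mathbb E[(P_jI_j)^{1/3}]\;\mathbb E[(P_j'I_j')^{1/3}]\big)^{3/4}\le s\,\big(\ell_j\ell_j'\,\mathbb E|\lambda_j|^2\big)^{1/4}.$$
Here we used the concavity of $(P,I)\mapsto(PI)^{1/3}$ and the power constraint. Hölder's inequality over $j$, together with (17), gives
$$1-\bar\epsilon\le(\bar\epsilon/u)^{1/2}\Big(n\sum_j\ell_j\sum_j\ell'_j\Big)^{1/4}.\tag{18}$$

*Arbitrary schemes and dimensions.* Take any scheme with a $k$-local decoder, and put $n=Nk$. Fix an output entry. It is the product of a row $A^{(h)}$ of $A$ and a column of $B$.

Each response entry used to decode it is a noisy product of one row of some $\widetilde A_i$ and one column of $\widetilde B_i$. Regard these entries as $n$ separate servers, padding with zero shares if necessary. Regard the other rows of $A$ and columns of $B$ as encoder randomness. This is a scheme with $t=r=t'=r'=1$.

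Theorem 1 turns it into a linear Gaussian scheme, with a constant that depends only on $n$. If its server $j$ comes from the original server $i$, then
$$\ell_j\le I(A^{(h)};\widetilde A_i)/s+3s^{-0.01}.$$
The rows of $A$ are independent, so $\sum_hI(A^{(h)};\widetilde A_i)\le I(A;\widetilde A_i)\le\ell ts$. The average of $\sum_j\ell_j$ over the output entries is therefore at most $n(\ell+3s^{-0.01})$, and the same holds for $\sum_j\ell_j'$. The average of $\bar\epsilon$ over the entries and their two real components is at most $\varepsilon+Cs^{-1/1000}$.

We finally average (18) over entries and components, using Hölder's inequality with exponents $2,4,4$. This proves the second main result.

**Theorem 2.** *Consider any scheme in the model of Section II-A with $u\ge s^{-1/1000}$ and a $k$-local decoder. The dimensions $t,r,t',r',d$ are arbitrary. Put*
$$\varepsilon_1=\varepsilon+Cs^{-1/1000},\qquad\ell_1=\ell+3s^{-1/100},$$
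*where $C$ depends only on $Nk$. If $\varepsilon_1\le1$, then*
$$\varepsilon_1\,\ell_1\ \ge\ (1-\varepsilon_1)^2\,\frac{u}{(Nk)^{3/2}}.$$

Suppose that $s^{1/1000}u\to\infty$, $u/\ell\to0$ and $\ell\le1$. Then $\ell_1\sim\ell$ and $s^{-1/1000}=o(u/\ell)$, so Theorem 2 gives $\varepsilon\ge(1-o(1))(Nk)^{-3/2}u/\ell$. Example 1 supplies the upper bounds below, with $p=1$ in general and $p=N-2$ for $X=1$.

**Corollary 1.** *Fix $k\ge1$, $X\ge1$ and $N\ge2X+1$. Let $s\to\infty$ with $s^{1/1000}u\to\infty$, $u/\ell\to0$ and $\ell\le1$. The infimum $\varepsilon^*$ of the error, over all schemes with a $k$-local decoder and leakage rate at most $\ell$, satisfies*
$$\varepsilon^*=\Theta(u/\ell).$$
*If moreover $X=k=1$, $\ell\to0$ and $N-2$ divides $s$, then*
$$\frac{1-o(1)}{N\sqrt N}\ \le\ \frac{\varepsilon^*\ell}{u}\ \le\ \frac{1+o(1)}{(N-2)\sqrt N}.$$

The $(X,\delta)$-security of [1] bounds the total leakage to any $X$ servers by $\delta$, and so implies $\ell\le\delta/s$. If $\delta\le s^{0.99}$, Theorem 2 gives either $\varepsilon_1>1$ or $(1-\varepsilon_1)^2=O(s^{-0.009})$.

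**Corollary 2.** *Fix $N$ and $k$. If $u\ge s^{-1/1000}$ and $\delta\le s^{0.99}$, then every $(1,\delta)$-secure scheme in the model of Section II-A with a $k$-local decoder has*
$$\varepsilon\ge1-O(s^{-1/1000}).$$

Thus, for fixed $\delta>0$, reaching any fixed error in $(0,1)$ requires $\log(1/u)=\Omega(\log s)$. By Example 1, $O(\log s)$ bits suffice when $N\ge2X+1$ and $t,r$ are polynomial in $s$. Without security, a constant number of bits suffices.

**Remark.** The independence of the two encoders is used throughout. The results do not cover encoders that share a secret key, or decoders whose secret key exceeds the allowed side message. Corollary 2 fails for a sufficiently large exponent in place of $1/1000$, by Example 1. The critical exponent remains open, as does the exact constant in Corollary 1.

## References

[1] O. Makkonen and C. Hollanti, "Analog secure distributed matrix multiplication over complex numbers," *IEEE ISIT*, 2022, arXiv:2202.03352.

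[2] O. Makkonen and C. Hollanti, "Analog secure distributed matrix multiplication," arXiv:2508.17479, 2025.

[3] W.-T. Chang and R. Tandon, "On the capacity of secure distributed matrix multiplication," *IEEE GLOBECOM*, 2018.

[4] Z. Jia and S. A. Jafar, "On the capacity of secure distributed matrix multiplication," arXiv:1908.06957, 2019.

[5] N. Mital, C. Ling, and D. Gündüz, "Secure distributed matrix computation with discrete Fourier transform," arXiv:2007.03972, 2020.

[6] M. Soleymani, H. Mahdavifar, and A. S. Avestimehr, "Analog Lagrange coded computing," *IEEE J. Sel. Areas Inf. Theory*, vol. 2, 2021.

[7] K. Tjell and R. Wisniewski, "Privacy in distributed computations based on real number secret sharing," arXiv:2107.00911, 2021.

[8] V. R. Cadambe, A. Devulapalli, H. Jeong, and F. P. Calmon, "Differentially private secure multiplication: Hiding information in the rubble of noise," arXiv:2309.16105.

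[9] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[10] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," arXiv:2109.00709, 2021.

[11] T. Austin, "Measure concentration and the weak Pinsker property," *Publ. Math. IHÉS*, vol. 128, 2018.

[12] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," *Allerton Conference*, 1999.

[13] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[14] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.

[15] G. Reeves, "Conditional central limit theorems for Gaussian projections," arXiv:1612.09252.

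[16] H. Jiang, Y. T. Lee, and S. S. Vempala, "A generalized central limit conjecture for convex bodies," arXiv:1909.13127, 2019.

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[18] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[19] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," *Lecture Notes in Math.*, vol. 1206, Springer, 1986.

[20] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, vol. 102, 1975.

[21] R. Bhatia, *Matrix Analysis*, Springer, 1997.
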